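\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\pg}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ph}{p_{\mathrm{halt}}}
\newcommand{\grf}{\widehat{\phi}_{\mathcal{G}}}

\title{Concentration of Graph Random Features by Matching Walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological masks can be applied to linear attention in linear time because a small number of random walks estimates each mask entry well, however large the graph.
\citet{reid2024masking} proved this through an exponential tail bound for \emph{graph random features}, obtained from McDiarmid's inequality.
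In this paper, we give a simpler proof that needs neither bounded differences nor martingales.
Following an idea of Hoeffding, we write the estimator as an average over $n$ \emph{matchings} of the walkers.
Each matching gives a sum of independent terms, and convexity finishes the argument.
For distinct nodes, the exponent improves by a factor of $(2-1/n)^2$, with $n$ the number of walkers.
The same matchings also prove the bound on the diagonal, where the estimator is biased and the original proof does not apply as written.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many useful measures of similarity between the nodes of a graph are power series in its weighted adjacency matrix.
They serve as covariance functions for Gaussian processes, and as \emph{topological masks} that tell a transformer which tokens are close to one another.
These matrices are usually dense, so on a large graph they must be approximated.

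\pg{Graph random features}
A \emph{graph random feature} (GRF) is a sparse vector that records where $n$ short random walks from a node have been \citep{choromanski2023taming,reid2024general}.
The dot product of two GRFs estimates one entry of the power series.
The main theorem of \citet[Thm.~3.1]{reid2024masking} bounds the error of this estimate with no explicit dependence on the number of nodes $N$.
It is the accuracy guarantee behind their $\mathcal{O}(N)$ masking algorithm, and behind later work on Gaussian processes \citep{zhang2026gp}.

\pg{Dependence between pairs of walks}
The estimator averages $n^2$ terms, one for each pair of walks, and terms that share a walk are dependent.
The only proof of the theorem that we know of handles this by bounding the effect of resampling walks and then invoking the inequality of \citet{mcdiarmid1989}, which rests on a martingale argument.
We ask: \emph{can the dependence be removed just by summing the terms in a different order?}

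\pg{Our contributions}
We show that it can (Fig.~\ref{fig:matchings}).
\begin{enumerate}
\item We prove the theorem at full strength from convexity and a two-line estimate for a single bounded random variable.
The regrouping device is due to \citet[Sec.~5]{hoeffding1963}; our contribution is to apply it to GRFs.
Every probabilistic estimate beyond Markov's inequality is proved here.
\item For distinct nodes, this shorter route gives a stronger bound, which certifies a given accuracy with asymptotically a quarter as many walkers.
\item We cover diagonal entries, which the original statement includes but its proof does not.
\end{enumerate}

\begin{figure}[h]
\[
\begin{array}{c|cccc}
 & y_0 & y_1 & y_2 & y_3\\ \hline
x_0 & 0 & \boxed{1} & 2 & 3\\
x_1 & \boxed{1} & 2 & 3 & 0\\
x_2 & 2 & 3 & 0 & \boxed{1}\\
x_3 & 3 & 0 & \boxed{1} & 2
\end{array}
\]
\caption{The proof for $n=4$. Rows are walks from one node and columns are walks from another. The product $x_k^\top y_l$ gets the label $k+l \bmod n$. Products with the same label (e.g.~those boxed) share no walk, so they are independent.}
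\label{fig:matchings}
\end{figure}

\section{Preliminaries}\label{sec:prelim}
\pg{Graph node kernels}
Let $\mathcal{G}$ be an undirected graph on nodes $v_1,\dots,v_N$, which we identify with their indices when convenient.
Node $u$ has $d_u$ neighbours.
The weighted adjacency matrix $\W\in\mathbb{R}^{N\times N}$ is symmetric and vanishes off the edges.
Given a real sequence $(f_r)_{r\ge0}$, the kernel or mask to be estimated is
\begin{equation}
\M\coloneqq\sum_{k=0}^\infty\alpha_k\W^k,\qquad \alpha_k\coloneqq\sum_{r=0}^k f_rf_{k-r}.
\end{equation}
Both $\W$ and $f$ may have negative entries.

\pg{Constructing GRFs}
Fix $\ph\in(0,1)$.
At each step, a walk halts with probability $\ph$ and otherwise moves to a uniformly random neighbour; at an isolated node it halts at once.
With $\mathbf{e}_u$ the $u$th standard basis vector, a walk $\omega=(u_0,\dots,u_L)$ deposits the vector
\begin{equation}\label{eq:psi}
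\psi(\omega)\coloneqq\sum_{r=0}^{L}f_r\left(\prod_{a=0}^{r-1}\frac{\W_{u_au_{a+1}}\,d_{u_a}}{1-\ph}\right)\mathbf{e}_{u_r}.
\end{equation}
The bracket is the product of the edge weights along the first $r$ hops, divided by the probability of making those hops.
We draw $n$ walks $\omega_k^{(i)}$ from each node $v_i$, all independently, and index them by $k\in\mathbb{Z}_n$, the integers modulo $n$.
The GRF of $v_i$ is
\begin{equation}
\grf(v_i)\coloneqq\frac1n\sum_{k\in\mathbb{Z}_n}\psi\big(\omega_k^{(i)}\big).
\end{equation}
This is the estimator analysed by \citet{reid2024masking}. Their constant is
\begin{equation}
c\coloneqq\sum_{r=0}^\infty|f_r|\rho^r,\qquad\text{where}\quad \rho\coloneqq\max_{u,u'}\frac{|\W_{uu'}|\,d_u}{1-\ph}.
\end{equation}
Like them, we assume throughout that $c<\infty$.
We also take $c>0$, since otherwise the features and $\M$ are all zero.

\pg{Remainder of manuscript}
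\textbf{Sec.~\ref{sec:ingredients}} records two standard facts.
\textbf{Sec.~\ref{sec:theorem}} states and proves the theorem, and \textbf{Sec.~\ref{sec:picture}} compares the argument with the original one.
\textbf{App.~\ref{app:proofs}} verifies the two facts and the diagonal case.
\textbf{App.~\ref{app:related}} discusses earlier work.

\section{Towards an elementary concentration bound}
\subsection{A single pair of walks}\label{sec:ingredients}
The graph enters the proof only through the following observation.

\begin{remark}[One pair of walks is bounded and unbiased; \citealp{reid2024general,reid2024masking}]\label{rem:pair}
Every walk satisfies $\|\psi(\omega)\|_2\le c$.
If $\omega$ and $\omega'$ are independent walks from $v_i$ and $v_j$, where $i=j$ is allowed, then $\psi(\omega)^\top\psi(\omega')$ lies in $[-c^2,c^2]$ and has mean $\M_{ij}$.
\end{remark}

We combine it with the usual estimate for one bounded random variable.

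\begin{remark}[Hoeffding's lemma; \citealp{hoeffding1963}]\label{rem:mgf}
If $|Z|\le b$, then $\E\, e^{\lambda(Z-\E Z)}\le e^{\lambda^2b^2/2}$ for every $\lambda\in\mathbb{R}$.
\end{remark}

Both are short calculations, given in Apps~\ref{app:pair} and~\ref{app:mgf}.

\subsection{Sharper bounds by matching walkers}\label{sec:theorem}
Eq.~\ref{eq:original} below is the bound of \citet{reid2024masking}, and Eq.~\ref{eq:sharper} is what our argument gives.

\begin{theorem}[GRF tail bounds]\label{thm:main}
Let $v_i,v_j$ be any nodes and put $\Delta\coloneqq\grf(v_i)^\top\grf(v_j)-\M_{ij}$. For all $n\ge1$ and $t>0$,
\begin{align}
\Pr(|\Delta|>t)&\le2\exp\left(-\frac{t^2n^2}{2\kappa c^4}\right)\label{eq:sharper}\\
&\le2\exp\left(-\frac{t^2n^3}{2(2n-1)^2c^4}\right).\label{eq:original}
\end{align}
Here $\kappa\coloneqq n$ if $i\ne j$. If $i=j$, then $\kappa\coloneqq 2n-1$ for odd $n$ and $\kappa\coloneqq 2n$ for even $n$.
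\end{theorem}

\begin{proof}
Write $x_k\coloneqq\psi(\omega_k^{(i)})$ and $y_l\coloneqq\psi(\omega_l^{(j)})$.
Sorting the $n^2$ products $x_k^\top y_l$ by the value $s=k+l\in\mathbb{Z}_n$ gives
\begin{equation}\label{eq:regroup}
n\Delta=\frac1n\sum_{s\in\mathbb{Z}_n}S_s,\qquad S_s\coloneqq\sum_{k\in\mathbb{Z}_n}\big(x_k^\top y_{s-k}-\M_{ij}\big).
\end{equation}
If $i\neq j$, no walk appears twice in $S_s$, so its $n$ terms are independent.
Remarks~\ref{rem:pair} and~\ref{rem:mgf} then give $\E\, e^{\pm\lambda S_s}\le e^{n\lambda^2c^4/2}$, and so
\begin{equation}\label{eq:one_matching}
\E\cosh(\lambda S_s)\le e^{\kappa\lambda^2c^4/2}.
\end{equation}
App.~\ref{app:diag} checks Eq.~\ref{eq:one_matching} for $i=j$.
By Markov's inequality and the convexity of $\cosh$, for $\lambda>0$,
\begin{equation}\label{eq:markov}
\Pr(|\Delta|>t)\le2e^{-\lambda nt}\,\E\cosh(\lambda n\Delta)
\le2e^{-\lambda nt}\,\frac1n\sum_{s\in\mathbb{Z}_n}\E\cosh(\lambda S_s)
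\le2e^{-\lambda nt+\kappa\lambda^2c^4/2}.
\end{equation}
Taking $\lambda=nt/(\kappa c^4)$ gives Eq.~\ref{eq:sharper}.
Eq.~\ref{eq:original} amounts to $n\kappa\le(2n-1)^2$.
This is clear when $\kappa\le2n-1$. Otherwise $\kappa=2n$ with $n\ge2$, and $(2n-1)^2-2n^2=2n(n-2)+1>0$.
\end{proof}

The consequence needed for efficient masking is that accurate features can be sparse.

\begin{corollary}[Walker budget and sparsity]\label{cor:budget}
Let $t>0$ and $\delta\in(0,1)$.
Any given entry of $\M$ is estimated to within $t$ with probability at least $1-\delta$ once $n\ge4c^4t^{-2}\log(2/\delta)$.
Off the diagonal, $n\ge2c^4t^{-2}\log(2/\delta)$ suffices.
The $N$ features have at most $Nn/\ph$ nonzero entries in expectation, which is $\mathcal{O}(N)$ for fixed $n$ and $\ph$.
\end{corollary}

\begin{proof}
Put $\kappa\le2n$, respectively $\kappa=n$, in Eq.~\ref{eq:sharper}.
A walk with $L$ hops contributes to at most $L+1$ coordinates, and $\E(L+1)\le\sum_{r\ge0}(1-\ph)^r=1/\ph$.
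\end{proof}

\pg{Further comments}
For small $t$, Eq.~\ref{eq:original} asks for roughly $8c^4t^{-2}\log(2/\delta)$ walkers.
Cor.~\ref{cor:budget} therefore saves a factor of four off the diagonal and two on it.
We do not claim that these constants are optimal.

\subsection{Comparison and intuitive picture}\label{sec:picture}
\pg{What has been removed}
The original proof also relies on Remark~\ref{rem:pair}.
It then computes a bounded-differences constant and appeals to McDiarmid's inequality.
The standard proof of that inequality builds a Doob martingale, bounds the conditional range of each increment, and applies Remark~\ref{rem:mgf} conditionally, one increment at a time.
So both remarks are already present in the old argument.
The steps that it adds to them are replaced here by Eq.~\ref{eq:regroup} and one use of convexity.

Fig.~\ref{fig:matchings} also explains the better exponent.
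Resampling $(x_k,y_k)$ disturbs a row and a column of the table, which is $2n-1$ cells.
As $k$ varies, bounded differences thus count almost every cell twice, and this factor is squared in the exponent.
The matchings count each cell once.

\pg{Why the diagonal is different}
When $i=j$, both factors use the same walks, and
$\E\Delta=\frac1n\E\|x_0-\E x_0\|_2^2$.
This is positive unless $x_0$ is deterministic.
McDiarmid's inequality controls $\Delta-\E\Delta$, so it does not give Eq.~\ref{eq:original} on the diagonal without a further step.
In Eq.~\ref{eq:regroup}, the map $k\mapsto s-k$ is its own inverse.
It therefore splits a single ensemble into disjoint pairs, like one round of a tournament, with at most two walkers left to meet themselves.
All the bias comes from these walkers, and App.~\ref{app:diag} bounds their contribution by its largest possible size.

\section{Conclusion}
The GRF estimator is an average of sums of independent terms.
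This observation proves the concentration theorem behind linear-time topological masking in a few lines, strengthens it, and covers the biased diagonal.
Our argument uses independent walks, as does the original.
It would be interesting to find equally short bounds that capture the benefit of coupled walks, such as those of \citet{reid2023quasi}.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proof of Remark \ref{rem:pair}}\label{app:pair}
This is the standard GRF calculation \citep{reid2024general,reid2024masking}, repeated to keep the paper self-contained.
The $r$th term of Eq.~\ref{eq:psi}, taken to be zero if $r>L$, has norm at most $|f_r|\rho^r$.
Hence $\|\psi(\omega)\|_2\le c$, and Cauchy--Schwarz bounds the dot product.

A walk from $v_i$ begins with a given sequence of adjacent nodes $u_0=i,u_1,\dots,u_r$ with probability $\prod_{a<r}(1-\ph)/d_{u_a}$.
Multiplying the bracket in Eq.~\ref{eq:psi} by this probability leaves $\prod_{a<r}\W_{u_au_{a+1}}$.
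Summing over sequences and using symmetry, the $r$th term has mean $f_r\W^r\mathbf{e}_i$.
The absolute row sums of $\W$ are at most $\rho$, so $\mathbf{\Phi}\coloneqq\sum_rf_r\W^r$ converges absolutely, and multiplying out the series gives $\mathbf{\Phi}^\top\mathbf{\Phi}=\mathbf{\Phi}^2=\M$.
By dominated convergence $\E\psi(\omega)=\mathbf{\Phi}\mathbf{e}_i$, and by independence
\begin{equation}\label{eq:mean}
\E\big[\psi(\omega)^\top\psi(\omega')\big]=\big(\E\psi(\omega)\big)^\top\E\psi(\omega')=\mathbf{e}_i^\top\mathbf{\Phi}^\top\mathbf{\Phi}\,\mathbf{e}_j=\M_{ij},
\end{equation}
as claimed. \qed

\subsection{Proof of Remark \ref{rem:mgf}}\label{app:mgf}
We give the textbook argument.
Since $Z$ is bounded, $K(\lambda)\coloneqq\log\E\, e^{\lambda Z}$ is smooth, with $K(0)=0$, $K'(0)=\E Z$ and
\begin{equation}
K''(\lambda)=\frac{\E[Z^2e^{\lambda Z}]}{\E[e^{\lambda Z}]}-K'(\lambda)^2\le b^2.
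\end{equation}
Taylor's theorem gives $K(\lambda)\le\lambda\E Z+\lambda^2b^2/2$. \qed

\medskip\noindent
Taking $Z$ to be a fair sign gives $\cosh\lambda\le e^{\lambda^2/2}$, which is used below.

\subsection{Proof of Eq.~\ref{eq:one_matching} on the diagonal}\label{app:diag}
Let $i=j$, so that $y_k=x_k$, and fix $s$.
The involution $k\mapsto s-k$ has $m$ fixed points, namely the solutions of $2k=s$ in $\mathbb{Z}_n$.
Thus $m=1$ for odd $n$ and $m\in\{0,2\}$ for even $n$.
The other indices form $(n-m)/2$ disjoint pairs, and $S_s=A+B$ with
\begin{equation}
A\coloneqq\sum_{\text{pairs }\{k,l\}}2\big(x_k^\top x_l-\M_{ii}\big),\qquad
B\coloneqq\sum_{k:\,2k=s}\big(\|x_k\|_2^2-\M_{ii}\big).
\end{equation}
The terms of $A$ are independent of one another and of $B$, because they use disjoint sets of walks.
Remark~\ref{rem:pair}, followed by Remark~\ref{rem:mgf} with $b=2c^2$, gives $\E\, e^{\pm\lambda A}\le e^{(n-m)\lambda^2c^4}$.
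By Eq.~\ref{eq:mean}, $\M_{ii}=\|\E x_0\|_2^2$.
So $\M_{ii}$ and $\|x_k\|_2^2$ both lie in $[0,c^2]$, and $|B|\le mc^2$.
Therefore
\begin{equation}
\begin{aligned}
\E\cosh(\lambda S_s)&=\tfrac12\big(\E\, e^{\lambda A}\,\E\, e^{\lambda B}+\E\, e^{-\lambda A}\,\E\, e^{-\lambda B}\big)\\
&\le e^{(n-m)\lambda^2c^4}\,\E\cosh(\lambda B)\le e^{(2n-2m+m^2)\lambda^2c^4/2}.
\end{aligned}
\end{equation}
Finally, $2n-2m+m^2$ equals $2n-1$ if $m=1$ and $2n$ if $m\in\{0,2\}$, so it equals $\kappa$. \qed

\section{Extended discussion on related work}\label{app:related}
We set out here what is taken from earlier papers and how our argument differs.
\begin{enumerate}
\item \textbf{Bounded differences for GRFs} \citep{reid2024masking}.
Eq.~\ref{eq:original}, the constant $c$ and the norm bound on $\psi$ all come from this paper, which bounds the $L_1$ norm.
\citet{zhang2026gp} restate the theorem with the same exponent and refer to the same proof.
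\citet{choromanski2024optimal} also use McDiarmid's inequality, for a related estimator of kernels between graphs.

\item \textbf{Averages of independent sums} \citep{hoeffding1963}.
This is the source of our method.
Hoeffding bounds the tails of U-statistics by expressing them as averages of sums of independent terms and applying convexity.
For $i\ne j$ the GRF estimator is a two-sample U-statistic, so once Remark~\ref{rem:pair} is known, Eq.~\ref{eq:sharper} is an instance of his bound.
We have proved it directly and do not claim it as a new general inequality.
We are not aware of an earlier application to GRFs.

\item \textbf{Colourings and matchings} \citep{janson2004,ke2026}.
Janson extends Hoeffding's device to general dependency graphs.
Ke applies it through proper edge colourings, including those of complete bipartite graphs.
Our labelling $k+l \bmod n$ is the classical colouring used to schedule round-robin tournaments.
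These works bound deviations from the mean, whereas on the diagonal we need deviations from $\M_{ii}$.
Working with $\cosh$ in place of the exponential, a standard choice \citep[e.g.][]{pinelis1994}, is what lets App.~\ref{app:diag} leave $B$ uncentred.

\item \textbf{Diagonal bias} \citep{reid2023quasi,reid2024general,zhang2026gp}.
These papers point out that reusing walks biases the diagonal, and that a second, independent ensemble removes the bias.
With two ensembles, our argument for $i\ne j$ applies to every entry and gives $\kappa=n$.
Thm.~\ref{thm:main} shows that Eq.~\ref{eq:original} also holds with a single ensemble, which keeps the estimated kernel matrix positive semidefinite.
\end{enumerate}

\end{document}
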